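# Exact Columnwise Descent Can Fail on the Symmetric Eigenvalue Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao, Liu, Chen, and Yuan introduced columnwise block coordinate descent (CBCD) for optimization with orthogonality constraints. They proved that its accumulation points are stationary when the column updates are safeguarded. Their implementation instead minimizes exactly over a two-dimensional subspace. We show that their theorem does not extend to this version, even for the symmetric eigenvalue problem. More generally, suppose that the columns of an $n\times p$ variable are updated cyclically, each by exact minimization over a Krylov subspace of degree $s$. The projected gradient then tends to zero for every matrix and every initial point if and only if $p\le 2$ or $n-p\le s$. In all other dimensions, every matrix satisfying an explicit condition on $s+4$ of its eigenvalues admits an initial point from which the projected gradient stays bounded away from zero. Along this run the objective decreases strictly, and each update is unique up to sign. The condition holds whenever the spectrum meets $200(s+2)$ consecutive intervals of equal length. The initial points are specially constructed, and we do not claim that they have positive measure.

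**Key words.** orthogonality constraint, Stiefel manifold, block coordinate descent, Krylov subspace, counterexample

**AMS subject classifications.** 15A18, 65F15, 65K05, 90C26

## 1. Introduction

We consider the trace minimization problem
$$\min_{X\in\mathbb R^{n\times p}}\ f(X):=\tfrac12\operatorname{tr}(X^\top AX)\qquad\text{s.t.}\quad X^\top X=I_p,\tag{1.1}$$
where $A$ is symmetric. A feasible point is stationary exactly when the projected gradient
$$c(X):=(I_n-XX^\top)AX$$
vanishes. A natural method for (1.1) visits the columns in turn and minimizes over a small Krylov subspace, keeping the current column orthogonal to the others. Let $s\ge1$ be the degree of this subspace, so that $s=1$ is steepest descent with exact line search. We ask whether $c(X^k)$ must tend to zero. Our negative results concern the following matrices.

**Assumption 1.1** (spectral condition). $A$ has $s+4$ orthonormal eigenvectors with eigenvalues $\mu+\lambda_1,\dots,\mu+\lambda_4$ and $\mu+\nu_1,\dots,\mu+\nu_s$ such that

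(i) $\lambda_1\le\lambda_2<0<\lambda_3\le\lambda_4$ and $\lambda_1+\lambda_2+\lambda_3+\lambda_4=0$;

(ii) $0<\nu_1<\dots<\nu_s$ and $6L^2\nu_s^2<|T|\,\nu_1$.

Here and below,
$$L:=\min\{-\lambda_1,\lambda_4\},\qquad R:=\sqrt{\lambda_1\lambda_2\lambda_3\lambda_4},\qquad T:=\frac16\sum_{i=1}^4\lambda_i^3=\frac12\prod_{i=2}^4(\lambda_1+\lambda_i).$$

For $s=1$, we need four eigenvalues that lie asymmetrically about their mean, two on each side, and a fifth slightly above the mean. Two instances follow.

*Example* 1.1. Let $s=1$ and $A=\operatorname{Diag}(1,2,6,7,13)$. Take $\mu=23/4$, $\lambda=(-19,-15,5,29)/4$, and $\nu_1=1/4$. Then $6L^2\nu_1<34<37<T$.

*Example* 1.2. Let $s=1$ and let $A$ be the default test matrix of [4, section 5.2], whose eigenvalues are $1.01^{-j}$ for $0\le j<3000$. The indices $j=0,70,1000,1001$ give $\mu\approx0.3746$ and $T/(6L^2)>0.027$. The index $j=98$ gives $0<\nu_1<0.003$.

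### 1.1. Overview of existing results

Gao, Liu, Chen, and Yuan [4] proposed CBCD for a class of objectives that contains (1.1). Their analysis requires each column update to reduce $f$ by a fixed multiple of the squared step length, and the step not to be too short [4, (3.10)–(3.11)]. They deduce that one sweep satisfies
$$f(X^k)-f(X^{k+1})\ge C_1\|c(X^k)\|_{\mathrm F}^2\tag{1.2}$$
for some $C_1>0$, so every accumulation point is stationary. They verify the two requirements for reflection and projection steps of fixed size.

For quadratic objectives, Remark 3.7 of [4] offers another update, namely exact minimization over the plane spanned by the column and its gradient. This update is used in all the CBCD experiments of [4], and its cyclic version is called CBCD-C. It reduces $f$ at least as much as either fixed-size step, but the two requirements are not checked for it. The same update, with a preconditioner, is known in electronic structure calculations as single-band steepest descent [7].

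Powell [11] constructed functions of three variables on which cyclic coordinate descent with exact searches approaches a loop of nonstationary points. Grippo and Sciandrone [5] excluded this behavior for two blocks with separate convex constraints. Bolte and Pauwels [1] constructed smooth convex functions on which the iterates do not converge. In these counterexamples the objective is designed to produce the trajectory.

Two examples involving orthogonal matrices are closer to our setting. Forsythe and Henrici [3] showed that the row-cyclic Jacobi method can fail, and that it converges when the rotation angles are kept away from $\pm\pi/2$. Won, Zhou, and Lange [12] exhibited an oscillation of block ascent on a product of Stiefel manifolds. There the updates are not unique and the objective value stays constant. Convergence results for other coordinate methods on manifolds are given in [6, 10], and exact rotations of pairs of rows are studied in [13]. To our knowledge, the convergence of CBCD-C has not been decided.

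### 1.2. Contributions

We denote the cyclic method of degree $s$ by CBCD($s$). On problem (1.1), CBCD(1) is CBCD-C.

First, under Assumption 1.1 and for $3\le p\le n-s-1$, we construct an initial point such that
$$\|c(X^k)\|_{\mathrm F}\ge \frac{R}{2L}\qquad\text{for all }k$$
(Theorem 3.4). Hence (1.2) fails for every $C_1>0$, and no accumulation point is stationary. The matrix need not be designed for this purpose. For instance, the result covers every sufficiently large one-dimensional discrete Laplacian.

Second, we prove that $c(X^k)\to0$ for every matrix and initial point when $p\le2$ or $n-p\le s$ (Theorem 4.2). The range of dimensions is therefore sharp. For $p\ge3$, enlarging the Krylov subspace restores the guarantee only when its degree is large enough to span the whole column subproblem. For $p=3$ and simple eigenvalues, we also show that Assumption 1.1(i) is necessary for failure.

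The idea of letting the iterates approach a set on which steps are long but the objective is constant is Powell's [11]. It also underlies the quasi-Newton counterexamples in [2, 8]. Here the objective is prescribed, so it cannot be fitted to a chosen trajectory. We instead run the algorithm backward and join the steps by Brouwer's theorem.

All results concern exact arithmetic. Our initial points have three columns in an invariant subspace of dimension $s+4$, and their other columns are eigenvectors. The experiments in [4] use random initial points and a nonzero linear term, so our results do not conflict with them.

### 1.3. Organization

Section 2 states the algorithm and describes the limiting configurations. Section 3 constructs the nonconvergent runs. Section 4 proves the matching convergence results, and section 5 concludes.

### 1.4. Notation

The $i$th column of $W$ is $W_i$, and $W_{\bar i}$ is $W$ without that column. The coordinate vectors are $e_1,e_2,\dots$, and $\|\cdot\|$ is the Euclidean or spectral norm. The *compression* of a symmetric matrix to a subspace is the operator that represents its quadratic form there. We use Weyl's inequality, Cauchy interlacing, residual bounds for separated eigenvalues, and the Lanczos process, all of which can be found in [9].

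## 2. The algorithm and its limiting configurations

### 2.1. CBCD with Krylov subspaces

The method is as follows.

> **Algorithm 1:** CBCD($s$).
>
> 1. Choose a feasible $X^0$ and set $k:=0$.
> 2. Set $W:=X^k$. For $i=1,\dots,p$:
>    - set $x:=W_i$, $\ \Pi:=I_n-W_{\bar i}W_{\bar i}^\top$, and $B:=\Pi A\Pi$;
>    - replace $W_i$ by a minimizer of $y^\top Ay$ over the unit vectors $y\in\mathcal D:=\operatorname{span}\{x,Bx,\dots,B^sx\}$.
> 3. Set $X^{k+1}:=W$ and $k:=k+1$, and return to step 2.

In the Lanczos basis, the compression of $A$ to $\mathcal D$ is an unreduced tridiagonal matrix, so its eigenvalues are simple. Each update is therefore unique up to sign, and the signs affect neither $f$ nor $\|c\|_{\mathrm F}$. The correction step of [4] is absent because (1.1) has no linear term.

### 2.2. Limiting configurations

From here through section 3.2, let Assumption 1.1 hold with $\mu=0$, $n=s+4$, and $p=3$. We describe an iterate by the matrix of $A$ in an orthonormal basis that begins with the three columns, the oldest first. Let $\mathcal C$ be the set of matrices $C\oplus\operatorname{Diag}(\nu)$ such that
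$$C=\begin{bmatrix}0&g&b&0\\ g&0&a&q\\ b&a&0&0\\ 0&q&0&0\end{bmatrix}$$
has eigenvalues $\lambda_1,\dots,\lambda_4$.

In such a configuration, only the second column has a nonzero residual, and its norm is $|q|$. The first column can rotate in $\operatorname{span}\{e_1,e_4\}$ without changing $f$. If it turns to the direction $ge_1+qe_4$, the residual passes from the second column to the third. Thus the residual can always move away from the column that is about to be visited.

**Lemma 2.1.** *The set $\mathcal C$ is nonempty and compact. On $\mathcal C$ we have $abg=T$, $|bq|=R$, and*
$$|T|/L^2\le|a|,|b|,|g|\le L,\qquad R/L\le|q|\le L,\tag{2.1}$$
$$6\nu_s<|a|,\qquad 6\nu_s^2<|a|\nu_1,\qquad 6\nu_s|b|<|ag|.\tag{2.2}$$

*Proof.* With $E=\frac12\sum_i\lambda_i^2$, we have
$$\prod_{i=1}^4(t-\lambda_i)=t^4-Et^2-2Tt+R^2,$$
$$\det(tI-C)=t^4-(a^2+b^2+g^2+q^2)t^2-2abg\,t+b^2q^2.$$
This gives the two identities. For $k\ne l$, both $\pm C_{kl}$ are Rayleigh quotients of $C$, so $|C_{kl}|\le L$. Compactness and (2.1) follow. Assumption 1.1(ii) gives $6\nu_s\le6\nu_s^2/\nu_1<|T|/L^2$. Since $|ag|=|T|/|b|\ge|b||T|/L^2$, we obtain (2.2).

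To find an element of $\mathcal C$, let $b=-\lambda_1$ if $T>0$ and $b=-\lambda_4$ if $T<0$. Put $a=g=\sqrt{T/b}$ and $q=R/b$. The two polynomials above then differ by a multiple of $t^2$. They share the nonzero root $-b$, because $C(e_1-e_3)=-b(e_1-e_3)$. Hence they coincide. ∎

Our iterates will be represented by matrices of the form
$$S=\begin{bmatrix}m_1&g&b&\omega&\xi^\top\\ g&m_2&a&q&\eta^\top\\ b&a&m_3&\tau&\beta^\top\\ \omega&q&\tau&m_4&0\\ \xi&\eta&\beta&0&\operatorname{Diag}(d)\end{bmatrix},\qquad \xi,\eta,\beta,d\in\mathbb R^s.\tag{2.3}$$
For such a matrix, write
$$\ell:=\max_i|\beta_i|,\qquad J:=\sum_{i=1}^s\frac{\beta_i^2}{d_i},\qquad z:=\frac\tau J,\qquad(\kappa,\sigma):=\frac{(z,1)}{\sqrt{1+z^2}}.$$
Let $M:=1+\max_{\mathcal C}|a/q|$.

**Definition 2.2.** For small $\epsilon>0$, the set $\Omega_\epsilon$ consists of the matrices (2.3) that satisfy the following conditions for all $i$.

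- (A1) The ordered eigenvalues of $S$ are within $\sqrt\epsilon$ of those of $A$, and $|d_i-\nu_i|\le\sqrt\epsilon$.
- (A2) $0<\ell^2\le\epsilon|\beta_i|$.
- (A3) $2\nu_i|\eta_i|\le|a\beta_i|$.
- (A4) $|m_1|,\dots,|m_4|\le J$, $\ |\tau|\le MJ$, and $|\omega|,\|\xi\|\le(M+3)J$.

In section 3, $O(\cdot)$ and $o(\cdot)$ refer to $\epsilon\to0$. They are uniform over $\Omega_\epsilon$, with constants that depend only on $\lambda$ and $\nu$.

On $\Omega_\epsilon$ the entries of $S$ are bounded, $\ell\le\epsilon$, $\eta=O(\ell)$, and $J$ is comparable to $\ell^2$. Every limit of such matrices as $\epsilon\to0$ therefore lies in $\mathcal C$. By compactness,
$$\operatorname{dist}(S,\mathcal C)=o(1)\qquad\text{for }S\in\Omega_\epsilon.\tag{2.4}$$
In particular, for small $\epsilon$ the entries $a,b,g,q$ are bounded away from zero, and (2.2) holds with a uniform margin.

## 3. Construction of nonconvergent runs

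In this section, we first reverse one column update. We then join infinitely many reversed updates and read the result forward.

### 3.1. The backward step

Given $S\in\Omega_\epsilon$, write $w_i:=e_{4+i}$ for $0\le i\le s$. Let $B$ be the compression of $S$ to $\mathcal H:=\operatorname{span}\{e_3,w_0,\dots,w_s\}$. The residual of the newest column $e_3$ is
$$h:=(B-m_3I)e_3=\tau w_0+\sum_{i=1}^s\beta_iw_i.$$
We look for its predecessor among the solutions of
$$x\in\mathcal H,\qquad h^\top B^kx=0\quad(k=0,\dots,s).\tag{3.1}$$
The growth of $\beta$ under a backward step will be confined to the set
$$\mathcal G:=\{\rho\in[3,\,2L/\nu_1]^s:\ \rho_i\le\rho_k^2\ \text{ for all }i,k\}.$$
This set is nonempty by (2.1)–(2.2), and it is convex in the variables $\log\rho_i$.

**Lemma 3.1.** *For small $\epsilon$, there is a continuous map that assigns to each $S\in\Omega_\epsilon$ an orthogonal matrix $U(S)=[x,e_1,e_2,w_0',\dots,w_s']$ such that $x$ solves (3.1) and $S':=U(S)^\top SU(S)$ has the form (2.3). With primes denoting quantities of $S'$, we have*

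*(a) $\tau'=\sigma(a-zq)+O(\ell)$ and $d'=d+O(\ell^2)$;*

*(b) $|m_2'|,|m_3'|\le J$, $\ |m_1'|,|m_4'|\le4J$, and $|\omega'|,\|\xi'\|\le(M+3)J$;*

*(c) the vector $\rho(S):=(|\beta_i'/\beta_i|)_{i=1}^s$ lies in $\mathcal G$, and $S'$ satisfies (A3);*

*(d) $(a'/q')^2J'\ge8J$.*

*Proof.* We first split off the two small eigenvalues of $B$. The matrix $B$ is within $O(\ell)$ of $\operatorname{Diag}(0,0,d)$, and the numbers $0,d_1,\dots,d_s$ are uniformly separated. The vector $w_i+(\beta_i/d_i)e_3$ has residual $O(\ell^2)$ for the value $d_i$. Hence $B$ has orthonormal eigenvectors $v_i$ and eigenvalues $\theta_i$ with
$$v_i=w_i+\frac{\beta_i}{d_i}e_3+O(\ell^2),\qquad\theta_i=d_i+O(\ell^2)\qquad(1\le i\le s).\tag{3.2}$$
Their orthogonal complement $\mathcal E$ in $\mathcal H$ is $B$-invariant. It has an orthonormal basis $u_k=\bar u_k+O(\ell^2)$, $k=1,2$, where
$$\bar u_1=e_3-\sum_{i=1}^s\frac{\beta_i}{d_i}w_i,\qquad\bar u_2=w_0.$$
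The vectors $B\bar u_1=(m_3-J)e_3+\tau w_0$ and $B\bar u_2=\tau e_3+m_4w_0$ are $O(\ell^2)$. Thus the matrix of $B|_{\mathcal E}$ is
$$\begin{bmatrix}m_3-J&\tau\\ \tau&m_4\end{bmatrix}+O(\ell^4).\tag{3.3}$$
Since $h=O(\ell)$, we also have
$$h^\top u_1=-J+O(\ell^3),\qquad h^\top u_2=\tau+O(\ell^3),\qquad h^\top v_i=\beta_i+O(\ell^3).$$

Next we solve (3.1). Write $x=x_{\mathcal E}+\sum_i\alpha_iv_i$ with $x_{\mathcal E}=\hat\kappa u_1+\hat\sigma u_2$. The equations with $1\le k\le s$ read
$$\sum_{i=1}^s\theta_i^k\,(h^\top v_i)\,\alpha_i=-h^\top B^kx_{\mathcal E}=O(\ell^4)\|x_{\mathcal E}\|.$$
The Vandermonde matrix $(\theta_i^k)$ has a bounded inverse. These equations therefore determine each $\alpha_i$ as a linear function of $x_{\mathcal E}$, with $(h^\top v_i)\alpha_i=O(\ell^4)\|x_{\mathcal E}\|$. By (A2), $\alpha_i=O(\epsilon\ell^2)\|x_{\mathcal E}\|$. After division by $J$, the equation with $k=0$ becomes
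$$(-1+O(\ell))\hat\kappa+(z+O(\ell))\hat\sigma=0.$$
So the solutions of (3.1) form a line, spanned by a unit vector
$$x=\hat\kappa u_1+\hat\sigma u_2+o(\ell^2),\qquad\hat\kappa^2+\hat\sigma^2=1,\qquad(\hat\kappa,\hat\sigma)=(\kappa,\sigma)+O(\ell).\tag{3.4}$$

The orthonormal vectors $\hat\sigma u_1-\hat\kappa u_2,v_1,\dots,v_s$ are within $o(\ell^2)$ of an orthonormal basis of $\mathcal H\cap x^\perp$. On these vectors the quadratic form of $B$ is diagonal, with uniformly separated diagonal entries. Hence the compression of $B$ to $\mathcal H\cap x^\perp$ has simple eigenvalues and unit eigenvectors
$$w_0'=\hat\sigma u_1-\hat\kappa u_2+o(\ell^2),\qquad w_i'=v_i+o(\ell^2)\quad(1\le i\le s).\tag{3.5}$$
We fix the signs by requiring $w_0^\top x$, $e_3^\top w_0'$, and $w_i^\top w_i'$ for $i\ge1$ to be positive. This defines $U(S)$ continuously, and $S'$ has the form (2.3).

We now read off the entries of $S'$. We have $a'=g$, $m_2'=m_1$, and $m_3'=m_2$. By (3.2) and (3.5), $d'=d+O(\ell^2)$ and
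$$q'=e_1^\top Sw_0'=\sigma b+O(\ell),\qquad\tau'=e_2^\top Sw_0'=\sigma a-\kappa q+O(\ell).$$
This proves (a). From (3.3)–(3.5) and $\sigma\tau=\kappa J$, we obtain
$$m_1'=\kappa^2(m_3+J)+\sigma^2m_4+o(J),\qquad m_4'=\sigma^2m_3+\kappa^2m_4-(1+\kappa^2)J+o(J).$$
Moreover, $|\omega'|\le\|B|_{\mathcal E}\|+o(J)\le(M+2+o(1))J$ and $\xi'=o(J)$. This proves (b).

Condition (A2) gives $\ell^2=o(|\beta_i|)$ for every $i$. Therefore
$$\beta_i'=e_2^\top Sw_i'=\eta_i+\frac{a\beta_i}{\nu_i}+o(|\beta_i|),\qquad\eta_i'=e_1^\top Sw_i'=\frac{b\beta_i}{\nu_i}+o(|\beta_i|).$$
By (A3), the ratios $\rho_i=|\beta_i'/\beta_i|$ satisfy
$$\frac{|a|}{2\nu_s}-o(1)\le\rho_i\le\frac{3|a|}{2\nu_1}+o(1).$$
The three inequalities in (2.2) now give, respectively,
$$\rho_i\ge3,\qquad\rho_i\le\rho_k^2,\qquad\rho_i|g|\ge3|b|.$$
Also $\rho_i\le2L/\nu_1$ by (2.1) and (2.4), so $\rho(S)\in\mathcal G$. Furthermore,
$$2\nu_i|\eta_i'|=(2|b|+o(1))|\beta_i|\le\rho_i|g\beta_i|=|a'\beta_i'|,$$
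which completes (c). Finally,
$$(a'/q')^2J'\ge(1-o(1))\,\frac{g^2}{b^2}\,\min_i\rho_i^2\;J\ge(9-o(1))J,$$
and (d) follows. ∎

The next lemma gives a condition under which Algorithm 1 maps $x$ to $e_3$.

**Lemma 3.2.** *Let $\epsilon$ be small, and let $S\in\Omega_\epsilon$ satisfy*
$$z\ne0,\qquad m_3-m_4\le\tfrac34z^2J.\tag{3.6}$$
*Apply the column update of Algorithm 1 for the matrix $S$ to the column $x$ of Lemma 3.1, the other columns being $e_1$ and $e_2$. Then $\dim\mathcal D=s+1$, the update returns $\pm e_3$, and the objective decreases strictly.*

*Proof.* Let $\mathcal V:=\mathcal H\cap h^\perp$, which contains $e_3$. For $y=\alpha e_3+\sum_{i=0}^st_iw_i\in\mathcal V$, we have
$$y^\top(B-m_3I)y=(m_4-m_3)t_0^2+\sum_{i=1}^s(d_i-m_3)t_i^2,\qquad\tau t_0=-\sum_{i=1}^s\beta_it_i.$$
By the Cauchy–Schwarz inequality,
$$\sum_{i=1}^s(d_i-m_3)t_i^2\ge\frac{\tau^2t_0^2}{\sum_i\beta_i^2/(d_i-m_3)}=(1+o(1))\,z^2J\,t_0^2.$$
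In view of (3.6), $y^\top(B-m_3I)y$ is positive if $t_0\neq0$. It is also positive if $t_0=0$ and some other $t_i$ is nonzero. Thus $\pm e_3$ are the only minimizers on the unit sphere of $\mathcal V$.

It remains to show that $\mathcal D=\mathcal V$. We claim that no eigenvector of $B$ is orthogonal to $h$. Suppose that $By=\theta y$ and $h^\top y=0$ with $y\ne0$. Then $(\theta-m_3)e_3^\top y=0$. If $\theta=m_3$, the preceding paragraph shows that $y$ is a multiple of $e_3$, which contradicts $h\ne0$. If $e_3^\top y=0$, then $y$ is an eigenvector of $\operatorname{Diag}(m_4,d)$, hence a multiple of some $w_i$. This contradicts $h^\top y=0$, since $\tau$ and all $\beta_i$ are nonzero.

By the claim, the Lanczos process started at $h$ yields an orthonormal basis $l_0,\dots,l_{s+1}$ of $\mathcal H$ in which $B$ is unreduced tridiagonal. By (3.1), $x=\pm l_{s+1}$. Reading the basis in reverse order gives $\mathcal D=\operatorname{span}\{l_{s+1},\dots,l_1\}=\mathcal V$.

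Finally, $x\ne\pm e_3$, because $h^\top Bx=0$ while $h^\top Be_3=\|h\|^2$. So the decrease is strict. ∎

### 3.2. Joining the steps

We cannot simply iterate $S\mapsto S'$, for two reasons. The entry $\tau'$ is small only when $z$ is tuned close to $a/q$. In addition, the components of $\beta$ grow at different rates, which may destroy (A2). We handle both by prescribing these entries at every step and then finding prescriptions that require no correction.

**Proposition 3.3.** *For small $\epsilon$, there are matrices $S_0,S_1,\ldots\in\Omega_\epsilon$ with $S_{j-1}=S_j'$ for all $j\ge1$. Each of them has the spectrum of $A$ and satisfies $|z-a/q|\le\epsilon^{2/3}$.*

*Proof.* Fix $C_*\in\mathcal C$ and an integer $N\ge1$. No constant below depends on $N$. Consider parameters
$$\zeta_j\in[-\epsilon^{2/3}2^{-j},\,\epsilon^{2/3}2^{-j}],\qquad\rho_j\in\mathcal G\qquad(j=1,\dots,N).\tag{3.7}$$
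Put $\zeta_0:=0$ and $\ell_{j,i}:=\epsilon/(\rho_{1,i}\cdots\rho_{j,i})$ for $0\le j\le N$. The definition of $\mathcal G$ gives
$$\epsilon\Big(\frac{\nu_1}{2L}\Big)^j\le\ell_{j,i}\le\epsilon3^{-j},\qquad\ell_{j,k}^2\le\epsilon\,\ell_{j,i}\quad\text{for all }i,k.\tag{3.8}$$

Let $S_N$ be $C_*$ with the entries $\beta_i:=\ell_{N,i}$ and $\tau:=(a/q+\zeta_N)J$ inserted. Then $S_N\in\Omega_\epsilon$. Given $S_j$ with $j\ge1$, obtain $S_{j-1}$ from $S_j'$ by two corrections:

1. Multiply each pair $(\beta_i,\eta_i)$ by the positive factor that makes $|\beta_i|=\ell_{j-1,i}$.
2. Set $\tau:=(a/q+\zeta_{j-1})J$, where $a$, $q$, and $J$ belong to the rescaled matrix.

We show by downward induction that these matrices are well defined and that
$$S_{j-1}\in\Omega_\epsilon,\qquad\|S_{j-1}-S_j'\|=O(\epsilon^{2/3}2^{-j}).\tag{3.9}$$
Since $z=a/q+\zeta_j$ at $S_j$, Lemma 3.1(a) gives
$$\tau(S_j')=-\sigma(S_j)q(S_j)\,\zeta_j+O(\epsilon3^{-j}).\tag{3.10}$$
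By Lemma 3.1(c), the entries $\beta$ and $\eta$ of $S_j'$ are $O(\epsilon3^{-j})$, both before and after rescaling. Let $\tilde S$ be the rescaled matrix with $\tau$ set to zero. Then $\|\tilde S-S_j'\|=O(\epsilon^{2/3}2^{-j})$.

Backward steps preserve the spectrum. By Weyl's inequality, the initial insertion and all corrections so far have moved each eigenvalue by $O(\epsilon^{2/3})$ in total. The vector $d$ has moved by $O(\epsilon^2)$ in total, by Lemma 3.1(a). Hence $\tilde S$ satisfies (A1). It satisfies (A2) by (3.8), and (A3) by Lemma 3.1(c). It satisfies (A4) by Lemma 3.1(b), because $J(\tilde S)\ge8J(S_j)$.

Thus (2.4) applies to $\tilde S$ and shows that $q\ne0$ and $|a/q+\zeta_{j-1}|\le M$. The second correction therefore inserts an entry $\tau=O(\epsilon^29^{-j})$ that satisfies (A4) and leaves the other estimates valid. This proves (3.9).

The matrices $S_j$ depend continuously on the parameters (3.7). Define new parameters by
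$$\rho_j^{\rm new}:=\rho(S_j),\qquad\zeta_j^{\rm new}:=\zeta_j+\frac{\tau(S_j')-\tau(S_{j-1})}{\sigma(S_j)q(S_j)}.$$
We have $\rho_j^{\rm new}\in\mathcal G$ by Lemma 3.1(c). The denominator is bounded away from zero, so (3.10) gives $\zeta_j^{\rm new}=O(\epsilon3^{-j})$. For small $\epsilon$, we have thus defined a continuous map of the parameter set into itself.

This set is compact and convex in the variables $(\zeta_j,\log\rho_j)$, so Brouwer's theorem provides a fixed point. At a fixed point,
$$|\beta_i(S_j')|=\rho_{j,i}\ell_{j,i}=\ell_{j-1,i},\qquad\tau(S_j')=\tau(S_{j-1}).$$
Neither correction changes anything, so $S_{j-1}=S_j'$ for $1\le j\le N$. All these matrices have the spectrum of $S_N=C_*+O(\epsilon3^{-N})$.

Now let $N\to\infty$. For each $j$, the matrix $S_j$ stays in the compact set $\{S\in\Omega_\epsilon:\ell\ge\epsilon(\nu_1/(2L))^j\}$, on which $S\mapsto S'$ is continuous. A diagonal subsequence converges to a sequence with all the stated properties. ∎

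### 3.3. Failure of stationarity

We return to general $\mu$, $n$, and $p$.

**Theorem 3.4.** *Let $A$ satisfy Assumption 1.1, and let $3\le p\le n-s-1$. There is a feasible $X^0$ such that the iterates of CBCD($s$) satisfy*
$$f(X^{k+1})<f(X^k)\qquad\text{and}\qquad\|c(X^k)\|_{\mathrm F}\ge\frac{R}{2L}\qquad\text{for all }k\ge0.$$
*In particular, no accumulation point of $\{X^k\}$ is stationary.*

*Proof.* Shifting $A$ changes neither the iterates nor $c$, so we may take $\mu=0$.

First let $p=3$ and $n=s+4$, and take the sequence of Proposition 3.3 with $\epsilon$ small. At each $S_j$ we have $z=(1+o(1))a/q\ne0$. Since $S_j=S_{j+1}'$, parts (b) and (d) of Lemma 3.1 show that the entries of $S_j$ satisfy
$$m_3-m_4\le5J(S_{j+1})\le\tfrac58(a/q)^2J\le\tfrac34z^2J.$$
Hence Lemma 3.2 applies to every $S_j$.

Choose an orthogonal $Q_0$ with $Q_0^\top AQ_0=S_0$. Put $Q_j:=Q_{j-1}U(S_j)^\top$ and $y_j:=Q_je_1$. Then $Q_j^\top AQ_j=S_j$, and the form of $U$ shows that the first three columns of $Q_j$ are $y_j,y_{j+1},y_{j+2}$. By Lemma 3.2, updating $y_{j-1}$ with $y_j$ and $y_{j+1}$ fixed returns $\pm y_{j+2}$ and strictly reduces $f$.

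Starting from $X^0=[y_0,y_1,y_2]$, we therefore obtain $X^k=[y_{3k},y_{3k+1},y_{3k+2}]$ up to signs. By (2.1) and (2.4),
$$\|c(X^k)\|_{\mathrm F}\ge|q(S_{3k})|\ge R/L-o(1)\ge R/(2L).$$

In general, carry out this construction in the span of the $s+4$ eigenvectors of Assumption 1.1. Since $p-3\le n-s-4$, we can append $p-3$ orthonormal eigenvectors orthogonal to that span. Their Krylov subspaces are one-dimensional, so they never move. They also leave the Krylov subspaces of the first three columns unchanged. ∎

For Example 1.1 with $p=3$, the theorem gives a run of CBCD-C with $\|c(X^k)\|_{\mathrm F}>1.3$ for all $k$. Next, we show that Assumption 1.1 holds for every spectrum that is moderately dense somewhere.

**Corollary 3.5.** *Let $K=200(s+2)$. Suppose that for some $\alpha\in\mathbb R$ and $\delta>0$, each interval $[\alpha+j\delta,\alpha+(j+1)\delta)$ with $0\le j<K$ contains an eigenvalue of $A$. Then $A$ satisfies Assumption 1.1, and Theorem 3.4 applies for every $p$ with $3\le p\le n-s-1$.*

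*Proof.* We may take $\alpha=0$ and $\delta=1$. Choose four eigenvalues from the intervals $j=0,1,K/2,K-1$. Their mean $\mu$ lies in $[3K/8,3K/8+1)$, so part (i) holds. Moreover,
$$L\le\frac{3K}8+1,\qquad T\ge\frac12\Big(\frac{3K}4-2\Big)\Big(\frac K4-2\Big)^2.$$
Since $K\ge600$, it follows that $T/(6L^2)\ge K/40=5(s+2)$.

Choose $s$ more eigenvalues from the consecutive intervals beginning with $j=\lceil\mu\rceil+s$. These indices are smaller than $K/2$. We have $\nu_1\ge s$ and $\nu_s<2s+1$, so $\nu_s^2/\nu_1<4s+5<5(s+2)$. This is part (ii). ∎

For example, the eigenvalues of $\operatorname{tridiag}(-1,2,-1)$ divide $[0,4]$ into gaps of length at most $2\pi/(n+1)$. The corollary thus applies to this matrix whenever $n\ge400(s+2)$.

Theorem 3.4 also rules out iteration bounds that hold uniformly for almost all initial points.

**Corollary 3.6.** *Let the hypotheses of Theorem 3.4 hold. If $p>3$, suppose also that the $p-3$ smallest eigenvalues of $A$ are strictly smaller than all the others and are not among those used in Assumption 1.1. Then, for every $N$, there is a nonempty relatively open set of feasible initial points for which $\|c(X^k)\|_{\mathrm F}>R/(3L)$ for all $k\le N$.*

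*Proof.* In the proof of Theorem 3.4, append eigenvectors of the $p-3$ smallest eigenvalues. It suffices to show that every update is continuous, up to sign, at the corresponding point of the resulting run.

For the first three columns, this holds because $\dim\mathcal D=s+1$ and the smallest eigenvalue of the compression to $\mathcal D$ is simple. An appended column is, up to sign, the only minimizer of $y^\top Ay$ over all unit vectors orthogonal to the other columns. By compactness, at nearby points any update that does not increase $f$ stays close to this column or its negative. ∎

*Remark* 3.7. In contrast to the Jacobi method [3], no fixed cap on the rotation angles prevents failure. By (3.4), the angle between an old and a new moving column has tangent $|q/a|+o(1)\le RL/|T|+o(1)$. For $\lambda=(-1,-1,\delta,2-\delta)$ with small $\delta>0$, we have $L=1$, $T=(1-\delta)^2$, and $R=\sqrt{\delta(2-\delta)}$. Choosing $\delta$ and then $\epsilon$ small, we obtain a run that never reaches the cap.

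## 4. Convergence analysis

In this section, $A$ is an arbitrary symmetric matrix, and $\gamma:=\lambda_{\max}(A)-\lambda_{\min}(A)$. We number the columns in order of creation. Thus $X^0=[y_0,\dots,y_{p-1}]$, and update $t$ replaces $y_t$ by $y_{t+p}$. Let $P_t$ be the orthogonal projector onto $\mathcal V_t:=\operatorname{span}\{y_t,\dots,y_{t+p-1}\}$, and put
$$r_t:=(I-P_t)Ay_t,\qquad r_t^+:=(I-P_{t-p+1})Ay_t,\qquad\Delta_t:=y_t^\top Ay_t-y_{t+p}^\top Ay_{t+p}.$$
Here $r_t$ is the residual of $y_t$ just before it is replaced. The vector $r_t^+$, defined for $t\ge p-1$, is its residual while it is the newest column.

**Lemma 4.1.** *For all $p$ and $s$, the series $\sum\Delta_t$, $\sum\|r_t\|^2$, and $\sum\|r_t^+\|^2$ converge.*

*Proof.* We have $\Delta_t\ge0$ and $\sum\Delta_t\le p\gamma$. If $r_t\ne0$, let $\theta_1<\theta_2$ be the eigenvalues of the compression of $A$ to $\operatorname{span}\{y_t,r_t\}\subset\mathcal D$. With $m=y_t^\top Ay_t$, we obtain
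$$\|r_t\|^2=(m-\theta_1)(\theta_2-m)\le\gamma\Delta_t.$$
Expanding $\|Ay_t\|^2$ with respect to $\mathcal V_t$ and to $\mathcal V_{t-p+1}$ gives
$$\|r_t^+\|^2-\|r_t\|^2=\sum_{k=1}^{p-1}\big[(y_t^\top Ay_{t+k})^2-(y_{t-k}^\top Ay_t)^2\big].$$
The right-hand side telescopes in $t$, so its partial sums are bounded. ∎

**Theorem 4.2.** *Fix $1\le p\le n$ and $s\ge1$. The iterates of CBCD($s$) satisfy $c(X^k)\to0$ for every symmetric $A$ and every feasible $X^0$ if and only if $p\le2$ or $n-p\le s$. Otherwise there is a nonempty open set of matrices, each of which admits an initial point with $\inf_k\|c(X^k)\|_{\mathrm F}>0$.*

*Proof.* If $3\le p\le n-s-1$, then $n\ge s+4$. Assumption 1.1 then holds for some matrix with simple eigenvalues, and it persists under small perturbations. Theorem 3.4 gives the negative assertion.

If $p\le2$, each column of $c(X^k)$ is $r_{kp}$ or $r^+_{kp+p-1}$, and Lemma 4.1 applies.

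The case $n=p$ is trivial, so let $1\le n-p\le s$. At update $t$, the space $\mathcal H$ orthogonal to the fixed columns has dimension at most $s+1$. Hence $\mathcal D$ is $B$-invariant. Let $\theta_1<\theta_2<\cdots$ be the eigenvalues of $B|_{\mathcal D}$, and let $D_t$ be the compression of $A$ to $\mathcal V_t^\perp$.

Both $D_t$ and $D_{t+1}$ contain $B|_{\mathcal H\cap\mathcal D^\perp}$ as a direct summand. Their other summands are the compressions to $\mathcal D\cap y_t^\perp$ and $\mathcal D\cap y_{t+p}^\perp$, respectively. The latter has eigenvalues $\theta_2,\theta_3,\dots$, which dominate those of the former by interlacing. So the $j$th smallest eigenvalue of $D_t$ is nondecreasing in $t$ and has a limit $d_j^*$. The Rayleigh quotient of the $i$th column is nonincreasing and has a limit $m_i^*$.

Suppose that update $t$ acts on column $i$ and that $\dim\mathcal D\ge2$. Then $\theta_1$ is the new Rayleigh quotient of that column, and $\theta_2$ is the $j$th eigenvalue of $D_{t+1}$ for some $j$. Hence
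$$d_j^*\ge\theta_2>\theta_1\ge m_i^*.$$
Let $2\gamma_*$ be the smallest positive number among the finitely many differences $d_j^*-m_i^*$. For all large $t$ we then have $\theta_2-\theta_1\ge\gamma_*$, and so
$$\Delta_t\ge\gamma_*\big(1-(y_t^\top y_{t+p})^2\big)=\gamma_*\|P_{t+1}-P_t\|^2.$$
Updates with $\dim\mathcal D=1$ leave $P_t$ unchanged. Therefore $P_{t+1}-P_t\to0$. With $t=kp+i-1$, the $i$th column of $c(X^k)$ is $r_t+(P_t-P_{kp})Ay_t$, which tends to zero. ∎

Finally, we show that for three columns and simple eigenvalues, failure forces the $4\times4$ pattern of section 2.2.

**Proposition 4.3.** *Let $p=3$ and let $A$ have simple eigenvalues. If $c(X^k)\not\to0$ for some initial point, then four eigenvalues of $A$ satisfy Assumption 1.1(i).*

*Proof.* Choose a subsequence of $k$ along which $\|c(X^k)\|_{\mathrm F}$ is bounded away from zero and $y_{3k+t}$ converges for every $t\in\mathbb Z$. In this proof, $y_t$ and $\mathcal V_t$ denote the limits. By Lemma 4.1, $Ay_t\in\mathcal V_t\cap\mathcal V_{t-2}$, and $m_t:=y_t^\top Ay_t$ has period three.

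The space $\mathcal V_0$ is not $A$-invariant, although it contains $Ay_0$ and $Ay_2$. So $Ay_1$ has a component $qv$ orthogonal to $\mathcal V_0$, with $q\ne0$ and $\|v\|=1$. Put $\mathcal W:=\mathcal V_0+\operatorname{span}\{v\}$. Since $Ay_1\in\mathcal V_1\cap\mathcal V_{-1}$, both $y_3$ and $y_{-1}$ lie in $\mathcal W\setminus\mathcal V_0$. As $Ay_3\in\mathcal V_1\subset\mathcal W$, the space $\mathcal W$ is invariant.

The vectors $y_0$ and $y_3$ are independent eigenvectors of the compression of $A$ to $\operatorname{span}\{y_0,v\}$, both with eigenvalue $m_0$. Hence $v^\top Av=m_0$. In the same way, $y_2$ and $y_{-1}$ give $v^\top Av=m_2$. In the basis $(y_0,y_1,y_2,v)$, we thus have
$$A|_{\mathcal W}-m_0I=C+(m_1-m_0)e_2e_2^\top,$$
where $C$ has the pattern displayed in section 2.2.

If $b=0$, this matrix has rank at most two, and $m_0$ is a multiple eigenvalue of $A$. So $b\ne0$. Since $y_0\notin\mathcal V_1$, it follows that $Ay_2\notin\mathcal V_1$, and $\mathcal V_1$ is not invariant either. The argument that gave $m_0=m_2$ now gives $m_1=m_3=m_0$. Therefore $A|_{\mathcal W}-m_0I=C$. This matrix has trace zero and determinant $b^2q^2>0$, so it has two positive and two negative eigenvalues. ∎

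For instance, with $p=3$ and $A=\operatorname{Diag}(4,4^2,\dots,4^n)$, we have $c(X^k)\to0$ from every initial point. Some spectral condition is therefore needed in Theorem 3.4.

## 5. Conclusion

The convergence theorem of Gao, Liu, Chen, and Yuan for safeguarded CBCD does not extend to exact minimization over Krylov subspaces, including the two-dimensional search in their implementation. On the symmetric eigenvalue problem, the cyclic method of degree $s$ drives the projected gradient to zero for all data exactly when $p\le2$ or $n-p\le s$. In all other dimensions, it fails from some initial point for every matrix satisfying Assumption 1.1.

We have not determined whether the failing initial points always form a null set, or whether failure can occur when the objective has a linear term of full column rank.

## References

[1] J. Bolte and E. Pauwels, *Curiosities and counterexamples in smooth convex optimization*, Math. Program., 195 (2022), pp. 553–603.

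[2] Y.-H. Dai, *Convergence properties of the BFGS algorithm*, SIAM J. Optim., 13 (2002), pp. 693–701.

[3] G. E. Forsythe and P. Henrici, *The cyclic Jacobi method for computing the principal values of a complex matrix*, Trans. Amer. Math. Soc., 94 (1960), pp. 1–23.

[4] B. Gao, X. Liu, X. Chen, and Y.-X. Yuan, *A new first-order algorithmic framework for optimization problems with orthogonality constraints*, SIAM J. Optim., 28 (2018), pp. 302–332.

[5] L. Grippo and M. Sciandrone, *On the convergence of the block nonlinear Gauss–Seidel method under convex constraints*, Oper. Res. Lett., 26 (2000), pp. 127–136.

[6] D. H. Gutman and N. Ho-Nguyen, *Coordinate descent without coordinates: Tangent subspace descent on Riemannian manifolds*, Math. Oper. Res., 48 (2023), pp. 127–159.

[7] G. Kresse, *Single band, steepest descent scheme*, in the VASP manual, 2009.

[8] W. F. Mascarenhas, *The BFGS method with exact line searches fails for non-convex objective functions*, Math. Program., 99 (2004), pp. 49–61.

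[9] B. N. Parlett, *The Symmetric Eigenvalue Problem*, SIAM, Philadelphia, 1998.

[10] L. Peng and R. Vidal, *Block coordinate descent on smooth manifolds: Convergence theory and twenty-one examples*, preprint, arXiv:2305.14744, 2023.

[11] M. J. D. Powell, *On search directions for minimization algorithms*, Math. Program., 4 (1973), pp. 193–201.

[12] J.-H. Won, H. Zhou, and K. Lange, *Orthogonal trace-sum maximization: Applications, local algorithms, and global optimality*, SIAM J. Matrix Anal. Appl., 42 (2021), pp. 859–882.

[13] X. Xu, *Givens rotations for Stiefel manifold optimization*, preprint, arXiv:2612.00854, 2026.
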